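# The Price of Linear Imputation with Log-Concave Regressors and Missing or Outlying Cells

Claude

*Autonomous unpublished manuscript*

## Abstract

The cellLTS method of Raymaekers and Rousseeuw predicts from a new case by imputing its missing and flagged cells with a linear formula. That formula is optimal for Gaussian regressors, but the method is also meant for skewed ones. We determine how much any other rule can gain when the regressors have a log-concave density and cells are lost independently of the data. With $d$ usable cells, the largest factor by which the root mean squared error of the best affine rule can be reduced lies between $\sqrt{d+1}$ and $\sqrt{d+1}+4$. The factor $\sqrt{d+1}$ is attained by linearly transformed exponential variables. We also bound the power of any outlier detector. Shifting a log-concave vector in $\mathbb R^p$ changes its law in total variation by at most $\sqrt p$ times the Mahalanobis length of the shift, and this constant is optimal for every $p$. Both results follow from a reverse Cramér–Rao inequality.

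## 1 Introduction

A regression fit is often applied to new cases that are incomplete or partly wrong. In the cellwise model of Alqallaf et al. (2009) only some entries of such a case are affected, and the others can still be used.

Raymaekers and Rousseeuw (2026) built this into their cellLTS method. It flags the suspicious cells of a new case, replaces them and the missing cells by linear predictions, and then applies the regression coefficients. The method allows for skewness, and was tested on linearly transformed exponential regressors among others. But its imputation uses only a center and a scatter matrix. How much is lost by ignoring the rest of the distribution?

Earlier work does not answer this. The effect of imputing skewed variables from a normal model was studied by von Hippel (2013). Le Morvan et al. (2020, 2021) describe Bayes predictors with missing values and ask when imputation followed by regression reproduces them. Liu et al. (2021) and Diakonikolas et al. (2025) prove lower bounds under cellwise corruption, for parameter estimation in Gaussian models. Finally, Foucart and Paouris (2023) show that linear rules are nearly optimal under log-concave noise, for a different criterion taken from optimal recovery.

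A toy example shows that the loss can be large. Let $S_1,\dots,S_p$ be independent standard exponential variables with average $\bar S$, and put
$$X_j=S_j-2\bar S+1 .$$
These regressors have mean zero and identity covariance matrix. We want to predict $\eta=\sum_jX_j=p(1-\bar S)$ when $k$ cells are missing and a set $O$ of $d=p-k$ cells remains. Linear imputation fills in zeroes, with mean squared error $k$. However, $X_j=S_j-1+2\eta/p$, and $\min_{j\in O}S_j$ is exponential with rate $d$. Therefore
$$\widehat\eta=\frac p2\Big(\min_{j\in O}X_j+1-\frac1d\Big) \tag{1}$$
has mean squared error $p^2/(4d^2)$. With 20% of the cells missing this is $0.39$ in every dimension, compared to $4$ for linear imputation when $p=20$ and $20$ when $p=100$. The mechanism is the familiar accuracy of the sample minimum (Pitman, 1939).

We show that among log-concave distributions the mean squared error can be reduced by a factor $(1+o(1))d$, and by no more. The best bound we know how to derive from earlier work is of order $d^2$. It comes from the estimate $\int|\nabla f|=O(p)$ for isotropic log-concave densities on $\mathbb R^p$ (Eldan and Klartag, 2008). We obtain the optimal constant in the directional version of that estimate, which is of order $\sqrt p$.

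Section 2 describes the setting. Section 3 states the reverse Cramér–Rao inequality and its consequences for flagging and prediction. Section 4 returns to exponential regressors, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2 Preliminaries

### 2.1 Prediction by linear imputation

The clean data follow the model
$$Y=\eta+E,\qquad \eta=\alpha+\beta^\top X,$$
where $X\in\mathbb R^p$ has mean $\mu$ and nonsingular covariance matrix $\Sigma$. The error $E$ is centered and independent of $X$. It adds the same amount to the mean squared error of every predictor, so we measure errors relative to $\eta$. We write $\operatorname{MD}(\theta)=(\theta^\top\Sigma^{-1}\theta)^{1/2}$.

Suppose the cells in a set $J$ are lost, and the remaining set $O$ has $d$ elements. With the true mean and covariance, the imputation formula of cellLTS is
$$\widehat X_J=\mu_J+\Sigma_{JO}\Sigma_{OO}^{-1}(X_O-\mu_O). \tag{2}$$
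The resulting prediction has mean squared error
$$\sigma_O^2=\beta_J^\top\big(\Sigma_{JJ}-\Sigma_{JO}\Sigma_{OO}^{-1}\Sigma_{OJ}\big)\beta_J .$$
No affine function of $X_O$ does better, so neither does (2) with robust estimates from an independent training set. Our benchmark $\sigma_O$ thus represents cellLTS with correct flags and ideal parameters. Its competitors may know the entire distribution of $X$.

### 2.2 Log-concave regressors

A density is *log-concave* if it equals $e^{-V}$ for a convex $V:\mathbb R^p\to(-\infty,\infty]$. Such a $V$ satisfies $V(x)\geqslant a\|x\|_\infty-b$ for some $a>0$ and $b$, so all moments exist. Marginals and linear images of log-concave distributions are log-concave (Prékopa, 1973).

The class contains the Gaussian distributions and the *exponential regressors*
$$X=\mu+M(S-\mathbf 1), \tag{3}$$
where $M$ is nonsingular and $S$ has independent standard exponential components. It does not contain the lognormal distribution. Some shape condition is needed, since otherwise a lost cell could be almost a function of the other cells while being uncorrelated with them.

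## 3 Limits on improvement

### 3.1 A reverse Cramér–Rao inequality

The Cramér–Rao inequality bounds the Fisher information $\mathbb E(\theta^\top\nabla V)^2$ from below by $\operatorname{MD}^2(\theta)$. There is no upper bound, because a log-concave density can have an arbitrarily steep edge. We obtain one by dividing by the weight
$$\omega(x)=1+\mathbb EV(X)-V(x)+(x-\mu)^\top\nabla V(x).$$
For finite $V$, convexity gives $\omega\geqslant1$ and integration by parts gives $\mathbb E\,\omega(X)=p+1$.

**Proposition 1.** *Let $X$ have density $e^{-V}$ with $V:\mathbb R^p\to\mathbb R$ convex. For $\theta\in\mathbb R^p$ put $\lambda=\theta^\top\Sigma^{-1}\operatorname{Cov}(X,V(X))$. Then*
$$\mathbb E\,\frac{(\theta^\top\nabla V(X)-\lambda)^2}{\omega(X)}\;\leqslant\;\operatorname{MD}^2(\theta). \tag{4}$$

Equality holds at the univariate Laplace distribution. The left side is an analog of the quadratic form that Lutwak, Yang and Zhang (2002) bound from below for star bodies.

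The proof uses the moment map (Klartag, 2014; Cordero-Erausquin and Klartag, 2015) and its Stein kernel (Fathi, 2019). We claim no credit for its Lemmas 2 and 3. We recall that construction from a preprint on the logarithmic Brunn–Minkowski conjecture (OpenAI, 2026). Since we cite it from memory, we prove both lemmas in full. What we add is the comparison with a constant vector field in Lemma 4, and the results derived from it.

### 3.2 Flagging cells

Let $\operatorname{TV}$ denote the total variation distance, that is, the largest difference between the probabilities that two laws give to an event.

**Proposition 2.** *If $X$ has a log-concave density on $\mathbb R^p$, then for all $\theta$*
$$\operatorname{TV}(X,X+\theta)\leqslant\sqrt p\,\operatorname{MD}(\theta).$$
*For no $p$ can the constant $\sqrt p$ be lowered, even for exponential regressors.*

For $p=1$ this is the classical fact that a log-concave density with unit variance is at most 1 (see Lovász and Vempala, 2007).

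Let $s_j=((\Sigma^{-1})_{jj})^{-1/2}$ be the standard deviation of the linear imputation error of cell $j$, and shift that cell by $\gamma s_j$. This shift has Mahalanobis length $|\gamma|$. The power of any detector therefore exceeds its false alarm rate by at most $|\gamma|\sqrt p$. For a detector that only uses the linear imputation residual of the cell, the case $p=1$ gives the bound $|\gamma|$. Section 4.2 shows that shifts of order $1/\sqrt p$ can indeed be detectable.

### 3.3 Out-of-sample predictions

**Proposition 3.** *Let $X$ have a log-concave density, let $|O|=d$ and $\sigma_O>0$, and let $g$ be any measurable function.*

*(a) The error $\eta-g(X_O)$ has a density bounded by $\sqrt{d+1}/\sigma_O$.*

*(b) Its mean square satisfies*
$$\mathbb E\big(\eta-g(X_O)\big)^2\;\geqslant\;\frac{\sigma_O^2}{(\sqrt{d+1}+4)^2}\,.$$

*(c) For every $d<p$ there are exponential regressors, and $\beta$, $O$ and $g$, for which the bound in (a) is attained and the mean squared error equals $\sigma_O^2/(d+1)$.*

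So the constant in (a) is exact, and the constant in (b) is asymptotically exact. The bound carries over to outlying cells.

**Corollary.** *Let $X$ have a log-concave density. Let the cells in a random set $J$ be deleted or replaced, where $J$, the replacement values and the training data are jointly independent of $X$. Then every prediction $\widehat\eta$ computed from the contaminated case and the training data satisfies*
$$\mathbb E(\widehat\eta-\eta)^2\geqslant\mathbb E\Big[\sigma_O^2\big/\big(\sqrt{|O|+1}+4\big)^2\Big].$$

This covers the Gaussian and exponential designs under the type of contamination simulated by Raymaekers and Rousseeuw (2026), in which randomly chosen cells are set to a constant.

## 4 More about exponential regressors

### 4.1 One missing cell

In model (3) the gain can be read off from the matrix $M$.

**Proposition 4.** *Let $X$ follow (3), let $J=\{j\}$ with $\beta_j\ne0$, and let $\vartheta$ be column $j$ of $M^{-1}$. Put $G=\|\vartheta\|_1^2/\|\vartheta\|_2^2$. Then*
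$$\frac G2\;\leqslant\;\frac{\sigma_O^2}{\min_g\mathbb E(\eta-g(X_O))^2}\;\leqslant\;G .$$

Since $G\leqslant p$, Proposition 3(c) shows that the largest gain in this setting is exactly $p$. The gain is not determined by $\Sigma$. If the regressors are generated by a first order autoregression, then $M^{-1}$ is bidiagonal and the gain is at most 2. Other square roots of the same $\Sigma$ have $G=p$.

### 4.2 An outlier in an unknown position

Rule (1) ignores outliers that lie above the smallest clean cell, but one low outlier can ruin it. The next example resists an arbitrary outlier. For $p=4^m$ with $m\geqslant2$, take the Kronecker power
$$M=p^{-1/2}\,(\mathbf 1_4\mathbf 1_4^\top-2I_4)^{\otimes m}. \tag{5}$$
This matrix is symmetric and orthogonal, so $\Sigma=I$. Its entries are $\pm p^{-1/2}$ and its columns sum to 1.

**Proposition 5.** *Let $X$ follow (3) with the matrix (5).*

*(a) If a given cell is shifted by $\gamma$, the case falls outside the support of $X$ with probability at least $1-\exp(-|\gamma|(\sqrt p-1)/2)$.*

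*(b) Let an adversary who sees $X$ replace one cell by any value. Let $\widehat X$ be any point of the support that differs from the observed case in at most one cell. Then for all $t>0$*
$$P\big(\|\widehat X-X\|_1>t\big)\leqslant2p^2\exp(-t\sqrt p/8).$$

The case is thus restored with an error of order $\log p/\sqrt p$. Linear imputation of a given cell has root mean squared error 1, even when it is told which cell is wrong.

## 5 Conclusion

For log-concave regressors, the mean squared error of ideal linear imputation from $d$ cells can be reduced by a factor $(1+o(1))d$ and no more. The size of a detectable shift can be reduced by a factor of order $\sqrt p$ and no more. Exponential regressors attain both limits.

The improved rules in our examples use the matrix $M$, and we have not studied how to estimate it from contaminated data. We also leave open whether the denominator in Proposition 3(b) can be replaced by exactly $d+1$.

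## References

Alqallaf, F., Van Aelst, S., Yohai, V. J. and Zamar, R. H. (2009). Propagation of outliers in multivariate data. *Ann. Statist.* 37.

Barlow, R. E., Marshall, A. W. and Proschan, F. (1963). Properties of probability distributions with monotone hazard rate. *Ann. Math. Statist.* 34.

Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* 44.

Caffarelli, L. A. (1990). Interior $W^{2,p}$ estimates for solutions of the Monge–Ampère equation. *Ann. of Math.* 131.

Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214.

Chewi, S. and Pooladian, A.-A. (2023). An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. *C. R. Math.* 361.

Cordero-Erausquin, D. and Klartag, B. (2015). Moment measures. *J. Funct. Anal.* 268.

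Diakonikolas, I., Diakonikolas, J., Kane, D. M., Lee, J. C. H. and Pittas, T. (2025). Linear regression under missing or corrupted coordinates. arXiv:2509.19242.

Eldan, R. and Klartag, B. (2008). Pointwise estimates for marginals of convex bodies. *J. Funct. Anal.* 254.

Fathi, M. (2019). Stein kernels and moment maps. *Ann. Probab.* 47.

Foucart, S. and Paouris, G. (2023). Near-optimal estimation of linear functionals with log-concave observation errors. arXiv:2301.07228.

Fradelizi, M., Madiman, M. and Wang, L. (2016). Optimal concentration of information content for log-concave densities. In *High Dimensional Probability VII*.

Klartag, B. (2014). Logarithmically-concave moment measures I. In *Geometric Aspects of Functional Analysis*.

Le Morvan, M., Prost, N., Josse, J., Scornet, E. and Varoquaux, G. (2020). Linear predictor on linearly-generated data with missing values: non consistency and solutions. arXiv:2002.00658.

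Le Morvan, M., Josse, J., Scornet, E. and Varoquaux, G. (2021). What's a good imputation to predict with missing values? arXiv:2106.00311.

Liu, Z., Park, J., Rekatsinas, T. and Tzamos, C. (2021). On robust mean estimation under coordinate-level corruption. arXiv:2002.04137.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30.

Lutwak, E., Yang, D. and Zhang, G. (2002). The Cramer–Rao inequality for star bodies. *Duke Math. J.* 112.

OpenAI (2026). Preprint on the logarithmic Brunn–Minkowski conjecture. Cited from memory, reference not verified.

Pitman, E. J. G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika* 30.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.

Raymaekers, J. and Rousseeuw, P. J. (2026). Least trimmed squares regression with missing values and cellwise outliers. arXiv:2603.04632.

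von Hippel, P. T. (2013). Should a normal imputation model be modified to impute skewed variables? *Sociol. Methods Res.* 42.

---

# Supplementary Material

## A Proofs

### A.1 Four lemmas for smooth densities

In this subsection $e^{-V}$ is a centered probability density on $\mathbb R^n$ with covariance matrix $\Sigma$. The function $V$ is smooth, and $H=\nabla^2V$ satisfies $cI\preceq H\preceq CI$ with $c>0$. Expectations and the $L^2$ norm $\|\cdot\|$ refer to this density. Repeated indices are summed, and subscripts on $u$ denote partial derivatives.

Put $\delta_kw=(\partial_kV)w-\partial_kw$. For smooth $v$ and $w$ we have
$$\mathbb E[v\,\delta_kw]=\mathbb E[w\,\partial_kv],\qquad \partial_j\delta_kw=\delta_k\partial_jw+H_{jk}w, \tag{A.1}$$
the former when $v$ or $w$ has compact support.

**Lemma 1.** *There is a smooth symmetric matrix field $\tau$ with $C^{-1}I\preceq\tau\preceq c^{-1}I$ such that (i) $\delta_k\tau^{ik}=x^i$, and (ii) $\tau^{ka}\partial_a\tau^{ij}$ is symmetric in $i,j,k$.*

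**Proof.** We use two results on probability densities $e^{-U_1}$ and $e^{-U_2}$ with finite second moments. There is a unique gradient of a convex function that maps the first to the second (Brenier, 1991). If $\nabla^2U_1\preceq c_1I$ and $\nabla^2U_2\succeq c_2I$ with $c_1,c_2>0$, this map is $\sqrt{c_1/c_2}$-Lipschitz (Caffarelli, 2000; see Chewi and Pooladian, 2023, for this form). By mollification it suffices that the Hessian bounds hold weakly.

Let $\mathcal K$ be the set of functions $\varphi$ with $\varphi(0)=0$, $\nabla\varphi(0)=0$, and $C^{-1}I\preceq\nabla^2\varphi\preceq c^{-1}I$ weakly. It is convex, and compact for locally uniform convergence of functions and gradients. For $\varphi\in\mathcal K$ let $\nu_\varphi$ be the probability measure proportional to $e^{-\varphi}$. The Brenier map from $\nu_\varphi$ to $e^{-V}$ is $c^{-1}$-Lipschitz, and its inverse is $C$-Lipschitz. Hence it equals $\nabla\varphi'(\cdot-z_0)$ for a unique $\varphi'\in\mathcal K$ and $z_0\in\mathbb R^n$.

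The map $\varphi\mapsto\varphi'$ is continuous. Indeed, centering gives $\int\nabla\varphi'(z-z_0)\,d\nu_\varphi=0$, so $|z_0|\leqslant(C/c)\int|z|\,d\nu_\varphi$ is bounded. Along a convergent sequence in $\mathcal K$, every limit point of $(\varphi',z_0)$ therefore yields the Brenier map of the limit, which is unique.

By the Schauder–Tychonoff theorem some $\varphi$ has $\varphi'=\varphi$. For it,
$$0=z_0^\top\!\int\big(\nabla\varphi(z)-\nabla\varphi(z-z_0)\big)\,d\nu_\varphi\geqslant|z_0|^2/C,$$
so $z_0=0$. Thus the bi-Lipschitz map $\nabla\varphi$ sends $\nu_\varphi$ to $e^{-V}$, and $\det\nabla^2\varphi$ is a constant times $\exp(V(\nabla\varphi)-\varphi)$. A strictly convex solution of a Monge–Ampère equation with positive Hölder right hand side is locally $C^{2,\alpha}$ (Caffarelli, 1990). Schauder estimates then show that $\varphi$ is smooth.

Define $\tau(x)=\nabla^2\varphi(z)$ at $x=\nabla\varphi(z)$. Then $\partial/\partial z_k=\tau^{ka}\partial_a$, so the array in (ii) consists of the third derivatives of $\varphi$. For $w\in C_c^\infty$, integration by parts in $z$ gives $\mathbb E[\tau^{ik}\partial_kw]=\mathbb E[x^iw]$, which is (i). $\square$

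Define the symmetric elliptic operator
$$\mathcal Lw=\delta_i(\tau^{ik}\partial_kw)=x^k\partial_kw-\tau^{ik}\partial_i\partial_kw .$$For $u\in C_c^\infty$ put
$$B=\tau(\nabla^2u)\tau,\qquad W^i=\delta_kB^{ik},\qquad\xi=\delta_iW^i .$$
By (A.1), every smooth $w$ satisfies
$$\mathbb E[w\,\xi]=\mathbb E\operatorname{tr}(B\,\nabla^2w). \tag{A.2}$$

**Lemma 2.** *We have $\xi=\mathcal L(\mathcal L-1)u$, and the Jacobian $DW$ satisfies*
$$R:=\mathbb E\operatorname{tr}(HB\tau^{-1}B)\leqslant\mathbb E\operatorname{tr}\big((DW)^2\big).$$

**Proof.** By (i),
$$W^i=\tau^{ia}\big(x^lu_{al}-\tau^{kl}u_{akl}\big)-(\tau^{lk}\partial_k\tau^{ia})u_{al}.$$
By (ii) the subtracted term equals $\tau^{ik}(\partial_k\tau^{al})u_{al}$. Hence $W=\tau\nabla(\mathcal L-1)u$, which gives the formula for $\xi$.

This form of $W$ and (ii) show that $(DW)\tau$ is symmetric. Put $b=\tau\nabla^2u=B\tau^{-1}$, with entries $b^j_i=\tau^{ja}u_{ai}$. Then $DW-b$ is a symmetric matrix times $\tau^{-1}$, so its eigenvalues are real. Therefore
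$$\operatorname{tr}((DW)^2)\geqslant2\operatorname{tr}((DW)b)-\operatorname{tr}(b^2).$$
By (A.1),
$$\mathbb E\operatorname{tr}((DW)b)=\mathbb E\big[(\delta_k\partial_jB^{ik}+H_{jk}B^{ik})b^j_i\big]=\mathbb E[\partial_jB^{ik}\,\partial_kb^j_i]+R .$$
Differentiating (i) gives $H_{jk}\tau^{lk}=1_{\{j=l\}}-\delta_k\partial_j\tau^{lk}$. Since $B\tau^{-1}B=b^2\tau$, it follows that
$$R=\mathbb E\operatorname{tr}(b^2)-\mathbb E\big[\partial_j\tau^{lk}\,\partial_k(b^2)^j_l\big].$$
The last three displays yield $\mathbb E\operatorname{tr}((DW)^2)\geqslant R+\mathbb EQ$, where
$$Q=2\,\partial_jB^{ik}\,\partial_kb^j_i-\partial_j\tau^{lk}\,\partial_k(b^2)^j_l .$$

We show that $Q\geqslant0$ at each point. Under constant linear changes of coordinates, with $\tau$ transforming by its upper indices, $Q$ and property (ii) are invariant. So we may assume that $\tau=I$ and $\nabla^2u=\operatorname{diag}(\kappa_1,\dots,\kappa_n)$ at the point. There the arrays $P=u_{ijk}$ and $T=\partial_k\tau^{ij}$ are fully symmetric. Without summation,
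$$\partial_kb^j_i=P+\kappa_iT,\qquad\partial_jB^{ik}=P+(\kappa_i+\kappa_k)T,\qquad\partial_k(b^2)^j_i=(\kappa_i+\kappa_j)(P+\kappa_iT).$$
Hence
$$Q=\sum_{i,j,k}(P+\kappa_iT)\big(2P+(\kappa_i+2\kappa_k-\kappa_j)T\big).$$
Average each term over the permutations of $(i,j,k)$, and put $\bar\kappa=(\kappa_i+\kappa_j+\kappa_k)/3$. This gives
$$Q=\sum_{i,j,k}\Big\{2(P+\bar\kappa T)^2+\frac{T^2}6\big[(\kappa_i-\bar\kappa)^2+(\kappa_j-\bar\kappa)^2+(\kappa_k-\bar\kappa)^2\big]\Big\}\geqslant0 .\qquad\square$$

**Lemma 3.** *Every function in $L^2$ that is orthogonal to the affine functions is an $L^2$ limit of functions $\mathcal L(\mathcal L-1)u$ with $u\in C_c^\infty$.*

**Proof.** Let $F\in L^2$ be orthogonal to all $\mathcal L(\mathcal L-1)u$. It suffices to show that $F$ is affine. By elliptic regularity $F$ is smooth, and $G=\mathcal LF$ satisfies $\mathcal LG=G$.

Write $\Gamma(v,w)=\nabla v^\top\tau\nabla w$. Choose $\chi_0\in C_c^\infty$ with $0\leqslant\chi_0\leqslant1$ and $\chi_0=1$ on the unit ball, and put $\chi(x)=\chi_0(x/r)$ for $r\geqslant1$. With $K$ denoting constants independent of $r$, we have $\Gamma(\chi,\chi)\leqslant K/r^2$, $|\mathcal L\chi|\leqslant K$ and $|\mathcal L(\chi^4)|\leqslant K\chi^2$. For smooth $w$ and $\zeta\in C_c^\infty$,
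$$\mathbb E\,\Gamma(\zeta w,\zeta w)=\mathbb E[\zeta^2w\,\mathcal Lw]+\mathbb E[w^2\,\Gamma(\zeta,\zeta)]. \tag{A.3}$$

Put $N=\|\chi^2G\|$. Taking $\zeta=\chi^3$ and $w=G$ in (A.3) gives $\|\chi^3\nabla G\|\leqslant KN$. Therefore
$$N^2=\mathbb E[F\,\mathcal L(\chi^4G)]=\mathbb E\big[F\big(\chi^4G+G\,\mathcal L(\chi^4)-2\Gamma(\chi^4,G)\big)\big]\leqslant K\|F\|N .$$
Letting $r\to\infty$ shows that $G$ and $\nabla G$ are in $L^2$.

Since $\mathcal L(F-G)=0$, (A.3) with $\zeta=\chi$ and $r\to\infty$ shows that $F-G$ is constant. Finally take $u=\chi G$. Then $(\mathcal L-1)u=G\mathcal L\chi-2\Gamma(\chi,G)$ tends to zero in $L^2$, because $\mathcal L\chi$ and $\nabla\chi$ are bounded and vanish on $|x|<r$. By (A.2) with $w=u$,
$$\mathbb E\operatorname{tr}\big((\tau\nabla^2u)^2\big)=\mathbb E[\mathcal Lu\cdot(\mathcal L-1)u]\to0 .$$
Thus $\nabla^2G=0$. $\square$

**Lemma 4.** *Let $V=V_0+V_1+\dots+V_N$ with all terms smooth and convex. For $\theta\in\mathbb R^n$ put $T(x)=\theta^\top\Sigma^{-1}x$. Then for all real $z_1,\dots,z_N$*
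$$\Big(\sum_{i=1}^Nz_i\,\mathbb E[\theta^\top\nabla V_i-TV_i]\Big)^2\leqslant\theta^\top\Sigma^{-1}\theta\;\sum_{i=1}^Nz_i^2\,\mathbb E[x^\top\nabla V_i].$$

**Proof.** All Hessians and $\tau$ are bounded and the density has Gaussian tails, so the integrations by parts below are valid. From (A.1),
$$\mathbb E\xi^2=\mathbb E[W^\top HW]+\mathbb E\operatorname{tr}((DW)^2),\qquad\mathbb E[\xi\,\theta^\top\nabla V]=\mathbb E[W^\top H\theta],$$
and $\mathbb E(\theta^\top\nabla V)^2=\mathbb E[\theta^\top H\theta]$. With Lemma 2 this gives
$$\|\xi-\theta^\top\nabla V\|^2=\mathbb E[(W-\theta)^\top H(W-\theta)]+\mathbb E\operatorname{tr}((DW)^2)\geqslant R. \tag{A.4}$$

Put $H_i=\nabla^2V_i\succeq0$. Then $\sum_{i\geqslant1}H_i\preceq H$, and $\mathbb E\operatorname{tr}(H_i\tau)=\mathbb E[x^\top\nabla V_i]$ by (i). The Cauchy–Schwarz inequality gives $\operatorname{tr}(H_iB)^2\leqslant\operatorname{tr}(H_i\tau)\operatorname{tr}(H_iB\tau^{-1}B)$. Using (A.2), Cauchy–Schwarz again, and (A.4), we obtain
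$$\Big(\sum_iz_i\,\mathbb E[V_i\,\xi]\Big)^2\leqslant\|\xi-\theta^\top\nabla V\|^2\sum_iz_i^2\,\mathbb E[x^\top\nabla V_i].$$

The function $\theta^\top\nabla V-T$ is orthogonal to the affine functions, since it has mean zero and $\mathbb E[x\,\theta^\top\nabla V]=\theta=\mathbb E[xT]$. By Lemma 3 we can let $\xi$ converge to it. Then $\mathbb E[V_i\xi]\to\mathbb E[\theta^\top\nabla V_i-TV_i]$, and the squared norm tends to $\|T\|^2=\theta^\top\Sigma^{-1}\theta$. $\square$

### A.2 Proofs for Section 3

We call $V$ *polyhedral* if it is the maximum of finitely many affine functions. For any log-concave density, $V$ is almost everywhere the increasing limit of polyhedral functions $V^{(N)}\geqslant a\|x\|_\infty-b$. By dominated convergence, the corresponding normalized densities converge in $L^1$, also after multiplication by any polynomial.

**Proof of Proposition 1.** Assume $\mu=0$. First let $V=\max_i\ell_i$ with finitely many distinct $\ell_i(x)=a_i^\top x+b_i$. On the event $\{V=\ell_i\}$, of probability $\pi_i$, the weight $\omega$ almost surely equals $\omega_i=1+\mathbb EV-b_i\geqslant1$.

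We add a coordinate. Let $U$ be $V(X)$ plus an independent standard exponential variable, so that $(X,U)$ has density $e^{-y}1_{\{y>V(x)\}}$. Then $\mathbb EU=\mathbb EV+1$ and $\operatorname{Cov}(X,U)=\operatorname{Cov}(X,V)$. By the block inversion formula, the squared Mahalanobis length of $(\theta,\lambda)$ for $(X,U)$ equals $\operatorname{MD}^2(\theta)$.

Next we smooth this density. Take a smooth convex $\rho$ with $\rho(r)=0$ for $r\leqslant0$ and $\rho(r)=r-1$ for $r\geqslant2$. For $m\geqslant2$ put $V_i(x,y)=\rho(m(\ell_i(x)-y))$. Let $\mathbb E_m$ refer to the density proportional to
$$\exp\Big(-y-\frac{|x|^2+y^2}m-\sum_iV_i(x,y)\Big). \tag{A.5}$$
After centering, this density satisfies the assumptions of Lemma 4. Expression (A.5) is at most $e^{1-V(x)-|y-V(x)|}$, and it converges almost everywhere to the density of $(X,U)$. So the means and covariances converge.

Put $D_i=m\rho'(m(\ell_i(x)-y))$, so that $\nabla V_i=D_i\,(a_i,-1)$. We claim that every affine function $w$ satisfies
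$$\mathbb E_m[wD_i]\to\mathbb E\big[w(X,V(X))1_{\{V=\ell_i\}}\big],\qquad\mathbb E_m[wV_i]\to0. \tag{A.6}$$
To see this, substitute $y=\ell_i(x)-r/m$, where only $r>0$ contributes. Then (A.5) is at most $e^{2-V(x)-r/2}$, and it converges almost everywhere to $e^{-V(x)-\rho(r)}1_{\{V=\ell_i\}}$. The first limit follows by dominated convergence, since $\int_0^\infty\rho'e^{-\rho}=1$. In the second integral the Jacobian $1/m$ is not cancelled, so it tends to zero.

Apply Lemma 4 in the direction $(\theta,\lambda)$ and let $m\to\infty$. By (A.6), the expectations on its left side tend to $\pi_i(a_i^\top\theta-\lambda)$. Those on its right side tend to
$$\mathbb E\big[(a_i^\top X-V(X)+\mathbb EU)1_{\{V=\ell_i\}}\big]=\pi_i\omega_i .$$
Choosing $z_i=(a_i^\top\theta-\lambda)/\omega_i$ gives $\sum_i\pi_i(a_i^\top\theta-\lambda)^2/\omega_i\leqslant\operatorname{MD}^2(\theta)$, which is (4).

For a general finite $V$ use the approximations $V^{(N)}$. Their gradients converge almost everywhere by convexity. The quantities $\mu$, $\Sigma$, $\mathbb EV$ and $\lambda$ converge by dominated convergence. Fatou's lemma then gives (4). $\square$

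**Proof of Proposition 2.** By approximation we may take $V$ polyhedral. Put $s=\theta^\top\nabla V(X)$, which has mean zero. Let $\pi=P(s<0)$ and $h=1_{\{s<0\}}-\pi$. By (4) and the Cauchy–Schwarz inequality,
$$\operatorname{TV}(X,X+\theta)\leqslant\tfrac12\mathbb E|s|=\mathbb E[(\lambda-s)h]\leqslant\operatorname{MD}(\theta)\,\big(\mathbb E[\omega h^2]\big)^{1/2}.$$
Put $q=\max(\pi,1-\pi)$. Since $\omega-1$ is nonnegative with mean $p$,
$$\mathbb E[\omega h^2]=\mathbb Eh^2+\mathbb E[(\omega-1)h^2]\leqslant q(1-q)+pq^2\leqslant pq\leqslant p .$$

For sharpness take $X=S$ and $\theta=t\mathbf 1$ with $t>0$. Then $\operatorname{MD}(\theta)=t\sqrt p$ and the distance is $1-e^{-pt}$. Their ratio tends to $\sqrt p$ as $t\to0$. $\square$

**Proof of Proposition 3.** The vector $Z=(X_O,\eta)$ has a log-concave density $e^{-V}$ on $\mathbb R^n$, with $n=d+1$. Its last unit vector has Mahalanobis length $1/\sigma_O$.

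(a) For $t\in\mathbb R$ and $\gamma>0$,
$$P\big(t<\eta-g(X_O)\leqslant t+\gamma\big)=P\big(\eta-g(X_O)>t\big)-P\big(\eta-\gamma-g(X_O)>t\big).$$
By Proposition 2 applied to $Z$, this is at most $\gamma\sqrt n/\sigma_O$.

(b) By truncation it suffices to consider bounded $g$. For such $g$ both sides converge under polyhedral approximation. We may therefore assume that $V$ is polyhedral and $Z$ is centered, and bound the smallest possible error. Write
$$m(x)=\mathbb E[\eta\mid X_O=x],\qquad r=\eta-m(X_O),\qquad v=\mathbb E[r^2\mid X_O],\qquad e=\mathbb Er^2 .$$

Since $V$ is Lipschitz, the conditional density of $\eta$ at $y$ is at most $\exp(K(1+|x|)-a|y|)$. Hence $\mathbb E[|\eta|\mid X_O=x]$ grows at most linearly. So do the locally Lipschitz function $m$ and its gradient $-\operatorname{Cov}(\eta,\nabla_xV\mid X_O=x)$. This justifies the following integrations by parts.

First, $\mathbb E[r(\partial_yV-\lambda)]=1$, so (4) gives $\sigma_O^2\leqslant\mathbb E[r^2\omega]$. Second, since $\mathbb E[r\mid X_O]=0$,
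$$\mathbb E[r^2Z^\top\nabla V]=ne+2\,\mathbb E\big[r(\eta-X_O^\top\nabla m)\big]=(n+2)e .$$
Together these yield
$$\sigma_O^2\leqslant(n+3)e-\operatorname{Cov}(r^2,V). \tag{A.7}$$

Let $y_0$ minimize $V(X_O,\cdot)$, with minimal value $V_*$. By convexity,
$$\mathbb E[V-V_*\mid X_O]\leqslant\mathbb E[(\eta-y_0)\partial_yV\mid X_O]=1 .$$
As $V\geqslant V_*$, this implies $\operatorname{Cov}(r^2,V\mid X_O)\geqslant-v$. Moreover, $\operatorname{Var}V(Z)\leqslant n$ for every log-concave density on $\mathbb R^n$ (Fradelizi, Madiman and Wang, 2016). The law of total covariance now gives
$$-\operatorname{Cov}(r^2,V)\leqslant e+\sqrt{n\,\mathbb Ev^2}. \tag{A.8}$$

It remains to bound $\mathbb Ev^2$. Let $U$ be $V(Z)$ plus an independent standard exponential variable. Given $(X_O,U)$, the variable $\eta$ is uniform on the interval $\{y:V(X_O,y)\leqslant U\}$, which contains $y_0$. If $L$ is its length, then
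$$\mathbb E[L^2\mid X_O]/12\leqslant v\leqslant\mathbb E[(\eta-y_0)^2\mid X_O]\leqslant\mathbb E[L^2\mid X_O]/3 .$$

Let $D$ be the distance from $\eta$ to the lower end of the interval. It is a concave function of the log-concave vector $(Z,U)$, so its survival function is log-concave by Prékopa's theorem. For such a variable, $(\mathbb ED^j/j!)^{1/j}$ is nonincreasing in $j$ (Barlow, Marshall and Proschan, 1963). Thus $\mathbb ED^4\leqslant6(\mathbb ED^2)^2$. Since $\mathbb ED^4=\mathbb EL^4/5$ and $\mathbb ED^2=\mathbb EL^2/3\leqslant4e$,
$$\mathbb Ev^2\leqslant\tfrac19\mathbb EL^4\leqslant\tfrac{30}9(4e)^2<64e^2 .$$
With (A.7) and (A.8) we find $\sigma_O^2\leqslant(n+8\sqrt n+4)e\leqslant(\sqrt n+4)^2e$.

(c) Let $\bar S$ be the average of $S_1,\dots,S_n$. Put $X_i=S_i-\bar S$ for $i\leqslant d$, $X_n=\bar S$, and $X_i=S_i$ for $i>n$. Take $O=\{1,\dots,d\}$ and $\eta=X_n$. As $\eta$ is uncorrelated with $X_O$, we have $\sigma_O^2=1/n$.

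The observed cells also determine $S_n-\bar S=-\sum_{i\leqslant d}X_i$. Therefore $g=\bar S-\min_{i\leqslant n}S_i+1/n$ is a function of $X_O$. Its error is a centered exponential variable with rate $n$. The maximal density of this error is $n=\sqrt n/\sigma_O$, and its variance is $1/n^2=\sigma_O^2/n$. $\square$

**Proof of the Corollary.** Condition on $J$, the replacement values and the training data. This leaves the law of $X$ unchanged and makes $\widehat\eta$ a function of $X_O$. Apply Proposition 3(b), whose inequality is trivial when $\sigma_O=0$, and take expectations. $\square$

### A.3 Proofs for Section 4

**Proof of Proposition 4.** We may take $\eta=X_j$, so that $\sigma_O^2=1/\|\vartheta\|_2^2$. Let $e$ be the smallest mean squared error. Let $a$ and $b$ be the sums of the positive and negative parts of the entries of $\vartheta$. We must show that $1\leqslant(a+b)^2e\leqslant2$.

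Changing $X_j$ by $t$ changes $S$ by $t\vartheta$. Given $X_O$, the cell $X_j$ therefore has density proportional to $\exp(-(a-b)t)$ on an interval. If $ab=0$ this is a possibly reflected exponential law, and $e=(a+b)^{-2}$.

Otherwise the distances from $X_j$ to the two ends of the interval are
$$D_1=\min_{\vartheta_i>0}S_i/\vartheta_i,\qquad D_2=\min_{\vartheta_i<0}S_i/|\vartheta_i| .$$
They are independent exponential variables with rates $a$ and $b$. Their sum is a function of $X_O$, and $e=\mathbb E\operatorname{Var}(D_1\mid X_O)$. Regressing $D_1$ linearly on $D_1+D_2$ gives $e\leqslant1/(a^2+b^2)\leqslant2/(a+b)^2$.

For the lower bound put $w=\min(D_1,D_2)$ and $\varepsilon=\operatorname{sign}(D_2-D_1)$. These are independent, $w$ is exponential with rate $a+b$, and $\mathbb E\varepsilon=(a-b)/(a+b)$. Hence $s=(a-b)w-\varepsilon$ has $\mathbb Es^2=1$. As $w$ vanishes at both ends of the interval, integration by parts gives $\mathbb E[s\mid X_O]=0$ and $\mathbb E[D_1s]=\mathbb Ew=1/(a+b)$. The Cauchy–Schwarz inequality yields $e\geqslant(a+b)^{-2}$. $\square$

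**Proof of Proposition 5.** Since $M^{-1}=M$, the point $X+\Delta$ lies in the support if and only if all components of $S+M\Delta$ are nonnegative.

(a) Each column of $M$ has at least $(p-\sqrt p)/2$ entries of each sign. So the shifted case stays in the support only if that many specified $S_i$ are at least $|\gamma|/\sqrt p$. This has probability at most $\exp(-|\gamma|(\sqrt p-1)/2)$.

(b) A point $\widehat X$ exists because $X$ itself qualifies. The difference $\Delta=\widehat X-X$ vanishes outside some pair of cells $j\ne j'$.

For signs $\varepsilon,\varepsilon'$ let $\mathcal I$ be the set of rows $i$ with $\sqrt p\,(M_{ij},M_{ij'})=(\varepsilon,\varepsilon')$. Orthogonality and the column sums give $|\mathcal I|=(p+(\varepsilon+\varepsilon')\sqrt p)/4\geqslant p/8$. Choose the signs opposite to those of $\Delta_j$ and $\Delta_{j'}$, arbitrarily for a zero entry. Then $(M\Delta)_i=-\|\Delta\|_1/\sqrt p$ on $\mathcal I$, so
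$$\|\Delta\|_1\leqslant\sqrt p\,\min_{i\in\mathcal I}S_i .$$
There are at most $2p^2$ such sets $\mathcal I$. For each of them the right side exceeds $t$ with probability at most $\exp(-t\sqrt p/8)$. A union bound completes the proof. $\square$
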